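# Label complexity of optimizing the Matthews Correlation Coefficient on imbalanced data

Claude

*Autonomous unpublished manuscript*

## Abstract

When a class has prevalence $\pi$, a random sample needs about $1/\pi$ labels to contain one example of it. We ask whether a learner that chooses which instances to label can avoid this cost, and show that the answer depends on the metric. The feature distribution is assumed known and non-atomic. No model is assumed for the labels.

We first consider tuning the threshold of a given score to a small fixed additive error, with $\pi$ known within a factor of two. We treat every metric that converges uniformly, as $\pi\to0$, to a smooth increasing function of precision and recall that vanishes when either does. There is a dichotomy: either a bounded number of labels suffices, or order $1/\pi$ labels are necessary. Among such metrics that are symmetric in false positives and false negatives, only the Matthews Correlation Coefficient (MCC) has bounded cost, up to increasing transformations and vanishing terms. The F-score, the Jaccard index and Cohen's kappa cost $1/\pi$.

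We then characterize the label complexity of MCC, for every complement-closed class of finite VC dimension, by a packing number. The upper and lower bounds match up to the VC dimension, an additive term and a change of accuracy, none of which depends on $\pi$. A single batch of labels attains the upper bound. If one knows only that $a\le\pi\le1/2$, with $a\le\varepsilon^4$ and the error $\varepsilon$ small, thresholds need $\Theta(\varepsilon^{-2}\log(1/a))$ labels. Linear classifiers with Gaussian features in fixed dimension $d$ need $\Theta(\varepsilon^{-2}\log^{(d+1)/2}(1/a))$. When $d$ is proportional to $\log(1/a)$, the exponent of the label complexity is given by the capacity formula of the Gaussian channel.

## 1 Background

In rare-disease diagnosis and adverse-event detection, unlabelled records are plentiful, but each label requires an assay or an expert. Boughorbel, Jarray and El-Anbari proposed MCC as the training objective for such imbalanced data [1]. They showed that the optimal classifier thresholds the conditional probability, and they tuned the threshold on a labelled random sample. Their consistency theorem keeps the prevalence $\pi$ fixed. They closed by asking which metrics suited to imbalance have a constant threshold, in the hope of more efficient algorithms.

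Two questions lie behind that work. Is there an operational reason to prefer MCC to its competitors when one class is very rare? And how many labels does the optimal classifier cost in that regime? We answer both for a learner that may choose which instances to label.

Table 1 shows the mechanism. Patients are ranked by a score. The first 100 are all ill, and 100 of the next 400 are ill. The remaining million contain either no cases or 200 scattered cases. The better cut for $F_1$ depends on which is true, and finding out takes thousands of labels. The scattered cases also change the value of MCC, but they do not change its preferred cut.

**Table 1. Effect of scattered cases on the choice of a threshold.** The better cut is in bold.

| Scattered cases | $F_1$, cut at 100 | $F_1$, cut at 500 | MCC, cut at 100 | MCC, cut at 500 |
|---|---|---|---|---|
| 0 | **0.67** | 0.57 | **0.71** | 0.63 |
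| 200 | 0.40 | **0.44** | **0.50** | 0.45 |

We prove that this behaviour singles out MCC within a broad family of symmetric metrics. We then determine how many labels it saves for an arbitrary VC class.

### 1.1 Earlier work on imbalanced and label-efficient learning

Consistency and convergence rates for confusion-matrix metrics have mostly been studied under random sampling [2–5], where the cost $1/\pi$ cannot be avoided. MCC is known to approach the geometric mean of precision and recall as true negatives accumulate [6]. Lee and Liu used the product of precision and recall to compare classifiers from positive and unlabelled data without knowing $\pi$ [7]. The cancellation in Table 1 is the mirror image of theirs.

Importance sampling has been used to *estimate* metrics, including MCC, with asymptotic variance guarantees [8, 9]. Our question is *optimization*, which for MCC can be far cheaper. Sabharwal and co-authors approximate precision-recall curves with logarithmically many annotations or fewer, under monotonicity assumptions on the labelled list [10, 11]. Their geometric spacing anticipates our design for thresholds, which needs no monotonicity.

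In active learning for accuracy, disjoint small sets are a classical obstruction [12], formalized by the star number [13]. Zhang and Chaudhuri showed the benefit of ignoring a small part of each disagreement region [14]. For Gaussian halfspaces in high dimension, about $1/\pi$ queries are needed to find the small class under noise [15]. Active sampling is also known to reduce the effect of imbalance in the logistic model [16].

Our upper bound combines two existing ideas: sensitivity sampling [17], as used in active regression [18], and Feinstein's greedy construction of channel codes [19]. To our knowledge, the dichotomy between metrics and the two-sided characterization for MCC are new.

Section 2 defines the model and states the two main theorems. Section 3 applies them to threshold and linear classifiers. Section 4 concludes. All proofs are in the Supporting information.

## 2 MCC metric under a labelling budget

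### 2.1 Definitions

Let $X\in\mathcal X$ have a non-atomic distribution $\mu$, and let $Y\in\{0,1\}$. Put $\eta_x=\mathbb P(Y=1\mid X=x)$ and $\pi=\mathbb P(Y=1)$. For a possibly randomized classifier $\theta:\mathcal X\to[0,1]$, put

$$\gamma=\int\theta\,d\mu,\qquad TP=\int\theta\eta\,d\mu,\qquad p=\frac{TP}{\gamma},\qquad r=\frac{TP}{\pi}.$$

Here $p$ is the precision, taken to be $0$ if $\gamma=0$, and $r$ is the recall. Then

$$MCC(\theta)=\frac{TP-\gamma\pi}{\sqrt{\gamma(1-\gamma)\pi(1-\pi)}},$$

with value $0$ if $\gamma\in\{0,1\}$. We identify a deterministic classifier with the set $S$ on which it predicts 1.

Let $\mathcal H$ be a class of sets with finite VC dimension $V$. As in Algorithm 1 of [1], both orientations of a classifier are allowed, so $\mathcal H$ is closed under complements. We make the usual measurability assumptions on $\mathcal H$, which hold for countable classes, thresholds and halfspaces.

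The learner knows $\mu$, $\mathcal H$ and an interval $[a,b]$ containing $\pi$, where $0<2a\le b\le1/2$. It queries points adaptively, and a query at $x$ returns an independent Bernoulli$(\eta_x)$ label. It may output any classifier. For a metric $\Psi$ and $0<\varepsilon\le1$, the output $\hat\theta$ is *$\varepsilon$-optimal* if

$$\Psi(\hat\theta)\ge\sup_{S\in\mathcal H}\Psi(S)-\varepsilon .$$

The **label complexity** $Q_\Psi(\varepsilon;a,b)$ is the least number of queries with which some learner is $\varepsilon$-optimal with probability at least $2/3$, for every $\eta$ with prevalence in $[a,b]$.

The **threshold class** of a continuously distributed score consists of its upper level sets and their complements. Replacing each instance by its quantile rank, we take $\mu$ uniform on $[0,1]$, with the sets $[0,t]$ and $(t,1]$.

The letters $c$ and $C$ denote positive constants, absolute unless stated otherwise.

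### 2.2 Suitability of MCC when labels are scarce

In this subsection, negative values of a metric are replaced by $0$. This only strengthens the lower bounds.

A function $\Psi$ of the confusion matrix is a **rare-class metric** with **profile** $\psi$ if:

- $\psi$ is continuous on $[0,1]^2$ and vanishes when $pr=0$;
- $\psi$ is continuously differentiable on $(0,1]^2$, with $\psi_p>0$ and $\psi_r>0$;
- $\sup|\Psi-\psi(p,r)|\to0$ as $\pi\to0$, where the supremum is over all confusion matrices of prevalence $\pi$.

It is **symmetric** if exchanging false positives and false negatives leaves it unchanged.

**Theorem 1. (Dichotomy for imbalanced metrics)** *Let $\Psi$ be a rare-class metric and let $\mathcal H$ be the threshold class.*

*(A) Suppose that $\psi(p,r)=\varphi(r\,g(p))$, where $\varphi$ and $g$ are continuous and strictly increasing on $[0,1]$, with $g(0)=0$ and $g(1)=1$. Then for every $\varepsilon>0$,*

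$$Q_\Psi(\varepsilon;a,2a)=O(1)\qquad(a\to0).$$

*(B) Otherwise, there is $\varepsilon_0>0$ such that for every fixed $\varepsilon\le\varepsilon_0$,*

$$Q_\Psi(\varepsilon;a,2a)=\Theta(1/a)\qquad(a\to0).$$

*The lower bound holds even if $\eta$ is monotone in the score, and for every class containing the thresholds.*

*A symmetric rare-class metric is in case (A) if and only if $\psi(p,r)=\varphi(pr)$ for a continuous strictly increasing $\varphi$. Equivalently, $\Psi-\varphi(MCC^2)\to0$ uniformly as $\pi\to0$.*

The two cases are distinguished by the function

$$\delta(p,r)=\frac{p^2\psi_p}{p\psi_p+r\psi_r}\in(0,p).\tag{1}$$

To first order, flagging a small additional group of instances improves the profile exactly when their conditional probability exceeds $\delta$.

This addresses the closing question of [1] for rare-class metrics. Since $0<\delta<p$, the threshold $\delta$ is never constant. The property that makes a metric cheap is weaker: $\delta$ must not depend on recall. For MCC, the exact threshold of [1] can be rewritten as $\frac12\big(p+\frac{FN}{1-\gamma}\big)$, where $FN=\pi-TP$. This is $p/2+O(\pi)$ for $\gamma\le1/2$.

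**Table 2. Labels needed to tune a threshold**, for small fixed $\varepsilon$ and $\pi$ known within a factor of two.

| Metric | Profile $\psi$ | Threshold $\delta$ | Labels |
|---|---|---|---|
| MCC, Fowlkes–Mallows | $\sqrt{pr}$ | $p/2$ | $O(1)$ |
| $F_1$, Cohen's kappa | $2pr/(p+r)$ | $pr/(p+r)$ | $\Theta(1/\pi)$ |
| $F_\beta$ | $(1+\beta^2)pr/(\beta^2p+r)$ | $pr/(\beta^2p+r)$ | $\Theta(1/\pi)$ |
| Jaccard | $pr/(p+r-pr)$ | $pr/(p+r)$ | $\Theta(1/\pi)$ |

Balanced accuracy and the G-mean are not rare-class metrics, but they also need $\Omega(1/\pi)$ labels. So does estimating the optimal *value* of MCC (see the end of S2). The MCC-optimal threshold can therefore be found long before one can tell how good it is.

### 2.3 Near-optimal labelling design for the MCC metric

We now allow an arbitrary class $\mathcal H$. Write

$$\mathcal H[s,t]=\{S\in\mathcal H:\ s\le\mu(S)\le\min(t,1/2)\}.$$

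An **$\alpha$-piece** of $S$ is a measurable set $A\subseteq S$ with $\mu(A)\ge\alpha\mu(S)$. Let $N(\alpha;s,t)$ be the largest number of pairwise disjoint $\alpha$-pieces of members of $\mathcal H[s,t]$. Several pieces may come from the same member. This number is at most $1/(\alpha s)$. Put

$$N(\alpha)=N(\alpha;\ \alpha a,\ b/\alpha).$$

This number has two interpretations. If the positives fill one unknown piece, about $N$ labels are needed to find the first positive. Also, consider the channel that receives a classifier and emits a random instance flagged by it. Then $N$ is the largest number of messages that can be sent through this channel so that each is decoded correctly with probability at least $\alpha$.

**Theorem 2. (Label complexity of MCC)** *Let $\mathcal H$ be complement-closed with VC dimension $V$, let $\mu$ be non-atomic, and write $Q=Q_{MCC}(\varepsilon;a,b)$. Let $0<\alpha\le1$.*

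*(a) $Q\le C\big(V\,N(\varepsilon^2/225)+\varepsilon^{-2}\big)$, and all the queries can be chosen before any label is seen.*

*(b) If $\varepsilon\le\alpha^{3/2}/6$, then $Q\ge\frac13N(\alpha)-8/\alpha$.*

*(c) If $8\varepsilon^2\le\alpha$, then $Q\ge\frac23N(\alpha;a/\alpha,b/\alpha)-8/\alpha$.*

Parts (a) and (b) show that imbalance affects the cost only through $N$. Up to the factor $V$ and the dependence on accuracy, learning the best classifier under arbitrary label noise is no harder than finding one positive example. Part (c) counts fewer sets but has the same scale $\alpha\asymp\varepsilon^2$ as (a). It gives the exact orders in Section 3.

The algorithm samples from a weight function. We say that $w\ge0$ **$\alpha$-covers** $S$ if

$$\mu(S\setminus S^\circ)\le\alpha\mu(S),\qquad\text{where } S^\circ=S\cap\{w\ge1/\mu(S)\}.$$

Lemma 2 below constructs a weight that covers the relevant sets and has integral at most $2\alpha N(\alpha)$.

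**Algorithm 1: Estimating the optimal MCC classifier from one batch of labels.**

1. Put $u=\varepsilon/15$, $\alpha=u^2$ and $\mathcal F=\mathcal H[\alpha a,b/\alpha]$. If $\mathcal F$ is empty, return the empty set.
2. Take a weight $w$ that $\alpha$-covers every member of $\mathcal F$, and put $W=\int w\,d\mu$.
3. Label $m=\lceil CVW/u^2\rceil$ independent points drawn from $(w/W)\,d\mu$. For $S\in\mathcal F$, put
$$\hat T(S)=\frac1m\sum_{i=1}^m\frac{W}{w(X_i)}\,Y_i\,\mathbf 1\{X_i\in S^\circ\}.$$
4. Label $\lceil64/u^2\rceil$ independent points drawn from $\mu$, and let $\hat\pi$ be their mean label.
5. Choose $\hat S\in\mathcal F$ maximizing $|\hat G|$ to within $u\sqrt a/2$, where
$$\hat G(S)=\frac{\hat T(S)-\mu(S)\hat\pi}{\sqrt{\mu(S)(1-\mu(S))}}.$$
6. Return $\hat S$ if $\hat G(\hat S)\ge0$, and its complement otherwise.

Under strong imbalance, step 4 will usually give $\hat\pi=0$. This is harmless because the algorithm never divides by $\hat\pi$.

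Knowledge of $\mu$ can be replaced by unlabelled data.

**Proposition 1. (Unknown feature distribution)** *Let $b\le1/4$. There is a learner that does not know $\mu$, receives an i.i.d. unlabelled pool whose size depends only on $V,\varepsilon,a$, and requests one batch of labels from the pool. With probability at least $2/3$, it uses at most $CV\big(N(\varepsilon^2/900)+\varepsilon^{-2}\big)$ labels and is $2\varepsilon$-optimal for MCC.*

## 3 Results

### 3.1 Threshold classifiers

This is the tuning step of [1]. The design labels the instance of rank $j$ with probability proportional to $1/j$, counting from the nearer end of the list, with truncation at very small and very large ranks.

**Theorem 3. (Thresholds)** *For the threshold class,*

$$Q_{MCC}(\varepsilon;a,b)\le C\varepsilon^{-2}\log\frac{b}{a\varepsilon}.$$

*If $\varepsilon\le c$ and $a\le\varepsilon^4$, then*

$$Q_{MCC}(\varepsilon;a,1/2)=\Theta\big(\varepsilon^{-2}\log(1/a)\big).$$

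The factor $\log(1/a)$ is thus the price of not knowing the order of magnitude of the prevalence.

### 3.2 Linear classifiers

Thresholding a logistic regression, as in [1], produces a halfspace. We now learn its direction as well, without assuming that the logistic model is correct.

**Theorem 4. (Gaussian features)** *Let $\mu$ be the standard Gaussian distribution on $\mathbb R^d$, with $d\ge2$. Let $\mathcal H$ consist of all halfspaces, and put $L=\log(1/a)$.*

*(a) For each $d$ there is $\varepsilon_d>0$ such that, for $\varepsilon\le\varepsilon_d$ and $a\le\varepsilon^4$,*

$$Q_{MCC}(\varepsilon;a,1/2)=\Theta_d\big(\varepsilon^{-2}L^{(d+1)/2}\big).$$

*(b) For fixed $\varepsilon\le1/4$, uniformly in $d$, $a$ and $b$,*

$$\log\big(1+Q_{MCC}(\varepsilon;a,b)\big)=\frac d2\log\Big(1+\frac{2L}{d}\Big)+O_\varepsilon\Big(\sqrt{\min(d,L)}+\log(dL)\Big).$$

The main term in (b) is Shannon's capacity for $d$ uses of a Gaussian channel with total energy $2L$ [20]. If $a\to0$ and $d/L\to\beta\in(0,\infty)$, then

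$$Q_{MCC}=(1/a)^{\frac\beta2\log(1+2/\beta)+o(1)}.$$

The exponent is below 1 for every finite $\beta$. It tends to 1 as $\beta\to\infty$, in agreement with the high-dimensional obstruction in [15]. By Theorem 1, the F-score needs $\Omega(1/a)$ labels in every dimension for small fixed $\varepsilon$.

## 4 Conclusion

Among symmetric rare-class metrics, MCC is asymptotically the only one whose threshold can be tuned at a cost that stays bounded as the imbalance grows. For general VC classes, its cost is governed by a packing number, and one well-chosen batch of labels is nearly as good as any adaptive strategy.

The results have three limits. First, the separation concerns an uncertain prevalence. If $\pi$ is supplied exactly, the obstruction in Theorem 1(B) disappears. Second, the guarantees are additive, so they are uninformative when the best attainable MCC is below $\varepsilon$. Third, we count labels rather than running time or unlabelled instances. For thresholds the design is explicit, but we make no claim of computational efficiency for general classes.

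## Supporting information

### S1. Preliminaries

We use one result on empirical processes [21, Theorems 2.6.7 and 2.14.1]. Suppose a class of functions has envelope $F$, and its subgraphs have VC dimension at most $v$, where $v\ge1$. Then, for an i.i.d. sample $Z_1,\dots,Z_m$,

$$\mathbb E\sup_f\Big|\frac1m\sum_i f(Z_i)-\mathbb Ef\Big|\le C\sqrt{\frac{v\,\mathbb EF^2}{m}}.\tag{2}$$

**Lemma 1.** *Every classifier satisfies*

$$\sqrt{pr}-\sqrt\pi\le\max(MCC,0)\le\sqrt{pr}.$$

*If $0<\gamma,\pi\le1/2$, then $MCC^2\le\min(\gamma/\pi,\pi/\gamma)$.*

*Proof.* The cases $\gamma\in\{0,1\}$ are immediate. Otherwise put $D=TP-\gamma\pi$. Then

$$\frac{D}{\pi(1-\pi)}=r-\frac{\gamma-TP}{1-\pi}\le r,\qquad \frac{D}{\gamma(1-\gamma)}=p-\frac{\pi-TP}{1-\gamma}\le p.$$

If $D\ge0$, multiplying gives $MCC^2\le pr\le\min(\gamma/\pi,\pi/\gamma)$. If $D<0$ and $\gamma,\pi\le1/2$, then $|D|\le\gamma\pi$ gives $MCC^2\le4\gamma\pi\le\min(\gamma/\pi,\pi/\gamma)$. Finally, $\max(MCC,0)\ge D/\sqrt{\gamma\pi}=\sqrt{pr}-\sqrt{\gamma\pi}$. ∎

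This verifies the profile of MCC in Table 2. Cohen's kappa equals $(F_1-e)/(1-e)$ with $e=2\gamma\pi/(\gamma+\pi)\le2\pi$, so it has the profile of $F_1$. The other metrics in the table equal their profiles.

We also use a standard **two-point bound**. Suppose that $\sup_x|\eta^0_x-\eta^1_x|\le2a$, and that no output is successful for both $\eta^0$ and $\eta^1$. Runs with $m$ queries under the two distributions can be coupled to differ with probability at most $2am$. Success with probability $2/3$ under both requires $2am\ge1/3$, so $m\ge1/(6a)$.

### S2. Proof of Theorem 1

Constants in this section may depend on $\psi$ and $\varepsilon$.

**Upper bound in case (A).** Choose $\lambda\in(0,1)$ such that $\psi\le\varepsilon/4$ whenever $\min(p,r)\le\lambda$. Since $r\le\gamma/\pi$ and $p\le\pi/\gamma$, every set with mass outside $[\lambda a,2a/\lambda]$ has profile at most $\varepsilon/4$.

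For small $a$, the remaining threshold sets lie in two end intervals of total length $4a/\lambda$. Label $C(\lambda\zeta)^{-2}$ uniform points of these intervals, where $\zeta\in(0,1)$ will be fixed below. By (2), with probability at least $2/3$, the rescaled empirical frequencies satisfy $|\hat T-TP|\le\zeta a$ for all remaining sets.

Among these sets, maximize $h(\hat T,\gamma)$ to within $\zeta a$, where

$$h(\tau,\sigma)=\tau\,g(\min(1,\tau/\sigma)).$$

This step does not require $\pi$. By homogeneity,

$$h(\hat T,\gamma)=\pi\,h(\hat T/\pi,\gamma/\pi),\qquad h(r,\gamma/\pi)=r\,g(p).$$

We have $|\hat T/\pi-r|\le\zeta$. The function $h$ is uniformly continuous on $[0,2]\times[\lambda/2,2/\lambda]$, and $\varphi$ is uniformly continuous on $[0,1]$. So for a small $\zeta$ independent of $a$, the chosen set has profile within $\varepsilon/4$ of the best remaining set, hence within $\varepsilon/2$ of the best in $\mathcal H$. For small $a$ we have $|\Psi-\psi|\le\varepsilon/4$, and the chosen set is $\varepsilon$-optimal.

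**Upper bound in case (B).** Label $C/(\zeta^2a)$ random points, with $\zeta\le1/2$. Apply (2) to the functions $y\mathbf 1_S(x)$, with envelope $y$. With probability at least $2/3$, the empirical values $\hat T(S)$ and $\hat\pi$ all have error at most $\zeta\pi$.

Put $\hat r=\hat T/\hat\pi$ and $\hat p=\min(1,\hat T/\gamma)$, with $\hat p=0$ if $\gamma=0$. Then $|\hat r-r|\le4\zeta$. If $r\le\sqrt\zeta$, both $\psi(p,r)$ and $\psi(\hat p,\hat r)$ are uniformly small. If $r>\sqrt\zeta$, then $|\hat T/TP-1|\le\sqrt\zeta$, so $|\hat p-p|\le\sqrt\zeta$. Thus $\psi(\hat p,\hat r)-\psi(p,r)\to0$ uniformly as $\zeta\to0$. For a small fixed $\zeta$ and all small $a$, a near-maximizer of $\psi(\hat p,\hat r)$ is $\varepsilon$-optimal.

**If $\delta$ does not depend on recall, case (A) holds.** Suppose the function (1) is independent of $r$ on $(0,1)^2$, and hence by continuity on $(0,1]^2$. Then

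$$k(p)=\frac{p\psi_p}{r\psi_r}=\frac{\delta}{p-\delta}$$

is a positive continuous function of $p$ alone. Define

$$g(p)=\exp\Big(-\int_p^1\frac{k(v)}{v}\,dv\Big).$$

The curve $v\mapsto(v,\,r\,g(p)/g(v))$, for $v\in[p,1]$, stays in $(0,1]^2$. The derivative of $\psi$ along it is zero, by the definition of $k$. Therefore

$$\psi(p,r)=\varphi(r\,g(p)),\qquad\varphi=\psi(1,\cdot).$$

Since $\varphi(g(p))=\psi(p,1)\to0$ as $p\to0$, we have $g(0+)=0$. So case (A) holds.

**Lower bound in case (B).** By the preceding step, $\delta(p_0,\cdot)$ is non-constant on $(0,1)$ for some $p_0\in(0,1)$. It is then not locally constant. So there are $r_0,r_1\in(0,1)$ with $r_0/2\le r_1<r_0$ such that the values $\delta_j=\delta(p_0,r_j)$ differ. Put

$$z_j=p_0/r_j,\qquad G_j(\sigma,\tau)=\psi(\tau/\sigma,\tau/z_j)\qquad(j=0,1).$$

Differentiation gives $\partial_\tau G_j>0$ and $-\partial_\sigma G_j/\partial_\tau G_j=\delta(\tau/\sigma,\tau/z_j)$. Along a path $\tau(\sigma)$, the derivative of $G_j$ therefore has the sign of $\tau'-\delta$.

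Fix $0<\kappa<\min(|\delta_1-\delta_0|,\ \delta_0,\ p_0-\delta_0)$. For small $h>0$, let $\tau(\sigma)$ be the continuous piecewise linear function with $\tau(0)=0$ and $\tau(1)=p_0$ that

- is linear on $[0,1-h]$,
- has slope $\delta_0+\kappa$ on $[1-h,1]$,
- has slope $\delta_0-\kappa$ on $[1,1+h]$,
- is constant, equal to $\tau_\infty$, after $1+h$.

Choose $h$ so small that the first slope lies in $(p_0,1)$, that $\tau_\infty<z_0$, and that $|\delta(\tau/\sigma,\tau/z_0)-\delta_0|<\kappa$ on $[1-h,1+h]$. Then $\tau$ is concave.

Put $F_j(\sigma)=G_j(\sigma,\tau(\sigma))$, with $F_j(0)=0$, and let $M_j=\sup F_j$. On the first segment, precision is constant and recall increases. On the last, recall is constant and precision decreases. With the sign rule on the middle segments, this shows that $F_0$ strictly increases up to $\sigma=1$ and strictly decreases afterwards.

In contrast, both one-sided derivatives of $F_1$ at $1$ have the sign of $\delta_0-\delta_1$, so $F_1(1)<M_1$. Hence there is $\varepsilon_0>0$ such that

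$$\text{no }\sigma\ge0\text{ satisfies }F_j(\sigma)\ge M_j-3\varepsilon_0\text{ for both }j=0,1.\tag{3}$$

We now build two distributions. Put $\ell=a/z_0$. At rank $x$, let

$$\eta^j_x=\begin{cases}\tau'(x/\ell),&x<(1+h)\ell,\\[2pt] e_j:=\dfrac{(z_j-\tau_\infty)\ell}{1-(1+h)\ell},&x\ge(1+h)\ell,\end{cases}$$

where $\tau'$ is the right derivative. The prevalences are $z_j\ell\in[a,2a]$. For small $a$, both functions are non-increasing, and they differ by at most $2a$.

By monotonicity, every classifier of mass $\sigma\ell$ satisfies $TP\le\ell\tau_j(\sigma)$ under $\eta^j$, where

$$\tau_j(\sigma)=\tau(\sigma)+e_j\max(\sigma-1-h,0).$$

Equality holds for the threshold set of that mass.

As $a\to0$, $G_j(\sigma,\tau_j(\sigma))-F_j(\sigma)\to0$ uniformly over $0<\sigma\le1/\ell$. Indeed, the difference is zero for $\sigma\le1+h$. It tends to zero on bounded ranges because $e_j\to0$. For large $\sigma$, both terms are at most $\psi(z_1/\sigma,1)$, which is small.

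Consequently, for small $a$ and under $\eta^j$, every classifier satisfies $\Psi\le F_j(\gamma/\ell)+\varepsilon_0$, while some threshold set has $\Psi\ge M_j-\varepsilon_0$. By (3), no classifier is $\varepsilon_0$-optimal for both distributions. The two-point bound gives $Q_\Psi\ge1/(6a)$. This argument used only that $\mathcal H$ contains the thresholds.

**Symmetric metrics.** For fixed $p,r>0$, the mass $\gamma=r\pi/p$ tends to zero with $\pi$. Exchanging false positives and false negatives swaps $\gamma$ with $\pi$ and $p$ with $r$. So a symmetric metric has a symmetric profile.

In case (A), this gives $\varphi(g(p))=\psi(p,1)=\psi(1,p)=\varphi(p)$, hence $g(p)=p$. The converse is immediate. The formulation in terms of MCC follows from Lemma 1. ∎

**The two further lower bounds of Section 2.2.** Balanced accuracy and the G-mean converge uniformly to $(1+r-\gamma)/2$ and $\sqrt{r(1-\gamma)}$. Take $\eta^0=4a\mathbf 1_{[0,1/4]}$ and $\eta^1=2a\mathbf 1_{[0,1/2]}$. The best recall at mass $\gamma$ is $\min(1,4\gamma)$ and $\min(1,2\gamma)$, respectively. For either metric, near-optimality forces $\gamma$ close to $1/4$ in the first case and close to $1/2$ in the second. The two-point bound applies.

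For estimation of the optimal MCC, let $\eta=1$ on $[0,a]$, and let $\eta$ equal either $0$ or $a/(1-a)$ elsewhere. By Lemma 1, the optimal values tend to $1$ and $1/\sqrt2$. The two-point bound applies again.

### S3. Proof of Theorem 2

**Lemma 2. (Greedy design)** *For $0<\alpha\le1$ and $s>0$, there is a weight $w$ that $\alpha$-covers every member of $\mathcal H[s,t]$ and satisfies $\int w\,d\mu\le2\alpha N(\alpha;s,t)$.*

*Proof.* Suppose that $A_1,\dots,A_k$ have been chosen, with union $U_k$. Call $S\in\mathcal H[s,t]$ *unfinished* if $\mu(S\setminus U_k)\ge\alpha\mu(S)$.

If unfinished sets exist, choose one, $S_{k+1}$, whose mass is at most twice the infimum of their masses. By non-atomicity, choose $A_{k+1}\subseteq S_{k+1}\setminus U_k$ of mass exactly $\alpha\mu(S_{k+1})$. The sets $A_i$ are disjoint $\alpha$-pieces, so the process stops after at most $N(\alpha;s,t)$ steps. Put

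$$w=\sum_i\frac{2}{\mu(S_i)}\mathbf 1_{A_i}.$$

Each term has integral $2\alpha$.

Given $S$, let $k$ be the first step after which it is finished. For $i\le k$, the set $S$ was unfinished when $S_i$ was chosen, so $\mu(S_i)\le2\mu(S)$. Thus $w\ge1/\mu(S)$ on $U_k$, and $\mu(S\setminus U_k)<\alpha\mu(S)$. ∎

The next two lemmas do not require $\mu$ to be non-atomic.

**Lemma 3. (Uniform estimation)** *In Algorithm 1, for every $\eta$ and every $S\in\mathcal F$,*

$$0\le TP(S)-TP(S^\circ)\le\sqrt{\alpha\pi\mu(S)}.$$

*Moreover,*

$$\mathbb E\sup_{S\in\mathcal F}\frac{|\hat T(S)-TP(S^\circ)|}{\sqrt{\pi\mu(S)}}\le C\sqrt{\frac{VW}{m}}.$$

*Proof.* The positive mass in $S\setminus S^\circ$ is at most $\min(\alpha\mu(S),\pi)$, hence at most the geometric mean of these two numbers.

For the second claim, work on $\{w>0\}$. Put $q(x,y)=yW/w(x)$ and

$$f_S(x,y)=q(x,y)\,\mu(S)^{-1/2}\,\mathbf 1_{S^\circ}(x).$$

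The sample mean of $f_S$ is $\hat T(S)/\sqrt{\mu(S)}$, and its expectation is $TP(S^\circ)/\sqrt{\mu(S)}$.

On $S^\circ$ we have $\mu(S)^{-1/2}\le\sqrt w$. Hence $F=yW/\sqrt w$ is an envelope for all the sets at once, whatever their masses. Its second moment is

$$\mathbb EF^2=\int_{\{w>0\}}\eta\,\frac{W^2}{w}\,\frac wW\,d\mu\le W\pi.$$

The subgraph $\{(x,y,v):v<f_S(x,y)\}$ is the union of the fixed set $\{v<0\}$ with

$$\{x\in S\}\cap\{w(x)\ge1/\mu(S)\}\cap\{v<q(x,y)\mu(S)^{-1/2}\}.$$

As $S$ varies, each of the last two sets ranges over a nested family. By Sauer's lemma, the subgraphs have at most $(en/V)^V(n+1)^2$ traces on $n\ge V$ points. Their VC dimension is therefore at most $CV$. Apply (2) and divide by $\sqrt\pi$. ∎

**Lemma 4.** *For any weight satisfying step 2, Algorithm 1 uses at most $C(VW+1)/\varepsilon^2$ labels and is $\varepsilon$-optimal with probability at least $3/4$.*

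*Proof.* Complementation changes the sign of MCC. So $\sup_{\mathcal H}MCC$ is the supremum of $|MCC|$ over members of mass at most $1/2$. By Lemma 1, those outside $\mathcal F$ have $|MCC|\le u$. This settles the case where $\mathcal F$ is empty. Otherwise it gives

$$\sup_{\mathcal H}MCC\le\sup_{\mathcal F}|MCC|+u.$$

Step 4 gives $\mathbb E|\hat\pi-\pi|\le u\sqrt\pi/8$. Take the constant in step 3 large enough that the expectation in Lemma 3 is at most $u/8$. By Markov's inequality, with probability at least $3/4$,

$$|\hat\pi-\pi|\le u\sqrt\pi,\qquad|\hat T(S)-TP(S)|\le2u\sqrt{\pi\mu(S)}\quad\text{for all }S\in\mathcal F.$$

Since $\pi,\mu(S)\le1/2$, on this event

$$\left|\frac{\hat G(S)}{\sqrt{\pi(1-\pi)}}-MCC(S)\right|\le2(2u+u)=6u.$$

The tolerance in step 5 is at most $u\sqrt{\pi(1-\pi)}$. The output therefore has MCC at least $\sup_{\mathcal F}|MCC|-13u$. Its regret is at most $14u<\varepsilon$. ∎

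**Proof of (a).** Lemma 2 gives $W\le2\alpha N(\alpha)$ with $\alpha=\varepsilon^2/225$. Substitute this in Lemma 4.

**Proof of (c).** Take $n=N(\alpha;a/\alpha,b/\alpha)$ disjoint pieces $A_i\subseteq S_i$. Shrink them so that $\mu(A_i)=\alpha\mu(S_i)\in[a,b]$. Let $MCC_i$ denote MCC under $\eta^i=\mathbf 1_{A_i}$. Then

$$MCC_i(S_i)=\sqrt{\frac{\mu(A_i)(1-\mu(S_i))}{\mu(S_i)(1-\mu(A_i))}}\ge\sqrt{\alpha/2}.\tag{4}$$

Since $\varepsilon\le\sqrt{\alpha/8}$, a successful output must have $MCC_i\ge\sqrt{\alpha/8}$. By Lemma 1, it must then satisfy

$$\frac{\int_{A_i}\hat\theta\,d\mu}{\int\hat\theta\,d\mu}\ge\frac\alpha8.\tag{5}$$

The pieces are disjoint, so one classifier satisfies (5) for at most $8/\alpha$ indices.

Fix the randomness of a learner that makes $m$ queries, and run it with every answer equal to $0$. This run queries at most $m$ pieces. For every other index $i$, the run under $\eta^i$ is identical to it. The learner therefore succeeds for at most $m+8/\alpha$ indices. Averaging over its randomness gives $2n/3\le m+8/\alpha$.

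**Proof of (b).** Take $N(\alpha)$ disjoint pieces, shrunk to mass $\alpha\mu(S_i)$. If at least half have mass at least $a$, apply (c).

Otherwise, at least half satisfy $\alpha^2a\le\mu(A_i)<a$. For these, use

$$\eta^i=a+(1-a)\mathbf 1_{A_i}.$$

The prevalence $\pi_i$ lies in $[a,2a]$, and $1-\pi_i=(1-a)(1-\mu(A_i))$. The covariance of any classifier with $Y$ is $1-a$ times its covariance with $\mathbf 1_{A_i}$. Its MCC is therefore $\rho_iMCC_i$, where $MCC_i$ still refers to the labels $\mathbf 1_{A_i}$ and

$$\rho_i^2=\frac{(1-a)\mu(A_i)}{\pi_i}\ge\frac{\alpha^2}{4}.$$

Now $\varepsilon/\rho_i\le\sqrt\alpha/3\le\sqrt{\alpha/8}$. By (4), success again implies (5).

Couple each run with the run under $\eta\equiv a$, using common uniform variables to generate the labels. The runs agree unless $A_i$ is queried. The same count, with $n\ge N(\alpha)/2$, proves (b). ∎

### S4. Proof of Proposition 1

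Put $\alpha=\varepsilon^2/225$. Regard the pool, with its hidden labels, as a population with uniform feature distribution $\mu_n$. Run Algorithm 1 on it with the prevalence interval $[a/2,2b]$. Use a covering weight whose integral is within a factor of two of the smallest possible. This requires no knowledge of $\mu$.

For the analysis, let $w$ be the weight given by Lemma 2 for $\mu$, with parameter $\alpha/4$ and family $\mathcal H[\alpha a/4,4b/\alpha]$. Consider the events

$$\{Y=1\},\qquad S,\qquad S\cap\{Y=1\},\qquad S\cap\{w<v\}\qquad(S\in\mathcal H,\ v>0).$$

They form a class of VC dimension $O(V)$. By (2), a pool of size $CV/\zeta^2$ estimates all their probabilities within $\zeta$, with probability at least $0.99$.

Choose $\zeta\le\alpha^2a/4$ so small that the pool and population values of MCC then differ by at most $\varepsilon/2$ on $\mathcal H$. This is possible because MCC is continuous on the compact set of confusion matrices with prevalence in $[a/2,1/2]$. Continuity at $\gamma\in\{0,1\}$ follows from Lemma 1 and complementation. The pool prevalence lies in $[a/2,2b]$.

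We claim that $w'=2w+4$ is a valid weight for the pool. Let $S$ be a set that must be covered. Then $\mu_n(S)\ge\alpha a/2$, so $\mu(S)$ is within a factor of two of $\mu_n(S)$. If $\mu(S)>1/2$, then $w'\ge1/\mu_n(S)$ everywhere. Otherwise $S\in\mathcal H[\alpha a/4,4b/\alpha]$, and

$$\mu_n\big(S\cap\{w'<1/\mu_n(S)\}\big)\le\mu_n\big(S\cap\{w<1/\mu(S)\}\big)\le\frac\alpha4\mu(S)+\zeta\le\alpha\mu_n(S).$$

By Markov's inequality, $\int w'\,d\mu_n\le C(\alpha N(\alpha/4)+1)$ with probability at least $0.99$. Lemma 4 now gives the stated number of labels and population regret at most $2\varepsilon$. The overall probability is at least $0.98\cdot3/4>2/3$. ∎

### S5. Proof of Theorem 3

For the upper bound, put $\alpha=\varepsilon^2/225$ and $\bar x=\min(x,1-x)$. Take

$$w(x)=\frac{\mathbf 1\{\bar x\le b/\alpha\}}{\max(\bar x,\alpha a)}.$$

Then $w\ge1/\mu(S)$ on every $S\in\mathcal F$, and $W\le2+2\log(b/(\alpha^2a))$. Apply Lemma 4.

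For the lower bound, put $\alpha=8\varepsilon^2\le1/2$ and $t_k=(1-\alpha)^k/2$. The intervals $(t_{k+1},t_k]$ are disjoint $\alpha$-pieces of the sets $[0,t_k]$. The number of indices $k\ge0$ with $t_k\ge a/\alpha$ is at least

$$\frac{\log(\alpha/(2a))}{2\alpha}\ge\frac{\log(1/a)}{4\alpha},$$

because $a\le\varepsilon^4$. Theorem 2(c) gives $Q\ge\alpha^{-1}\big(\frac16\log(1/a)-8\big)$, which has the stated order for small $\varepsilon$. ∎

### S6. Proof of Theorem 4

Here $V=d+1$. Up to a null set, a halfspace of mass at most $1/2$ has the form $\{\langle v,x\rangle\ge z\}$ with $\|v\|=1$ and $z\ge0$. Its mass is the Gaussian tail $\bar\Phi(z)$, which satisfies

$$\bar\Phi(z)\asymp\frac{e^{-z^2/2}}{1+z},\qquad\bar\Phi(z)\le e^{-z^2/2}.\tag{6}$$

**Upper bound in (a).** Put $s=\varepsilon^2a/225$, and define $B$ by $\bar\Phi(B)=s$. Then $1\le B^2\le CL$. Take

$$w(x)=\frac1{\max(s,\bar\Phi(\|x\|))}.$$

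Every point of a halfspace with offset $z$ has norm at least $z$. So $w\ge1/\mu(S)$ on every $S\in\mathcal F$. Polar coordinates and (6) give

$$W\le C_d\int_0^B\rho^{d-1}(1+\rho)\,d\rho+\frac{C_dB^{d-2}e^{-B^2/2}}{\bar\Phi(B)}\le C_dB^{d+1}.$$

Apply Lemma 4.

**Lower bound in (a).** For each integer $j\ge2$, choose at least $c_dj^{(d-1)/2}$ unit vectors with pairwise angles at least $2/\sqrt j$. For each such vector $v$, put

$$D_{j,v}=\{x:\ j\le\|x\|^2<j+1,\ \ \angle(x,v)<1/\sqrt j\}.$$

These sets are disjoint. Since $j\cos^2(1/\sqrt j)\ge j-1$, the set $D_{j,v}$ lies in $S_{j,v}=\{\langle v,x\rangle\ge\sqrt{j-1}\}$. Its volume is at least $c_d/\sqrt j$, and the density on it is at least $c_de^{-j/2}$. By (6), $\mu(D_{j,v})\ge c_d\,\mu(S_{j,v})$.

Put $\alpha=8\varepsilon^2$. For $\varepsilon$ small in terms of $d$, each $D_{j,v}$ contains at least $c_d/\alpha$ disjoint $\alpha$-pieces of $S_{j,v}$. Also, $\mu(S_{j,v})\ge\sqrt a\ge a/\alpha$ for $j\le L/4$. Summing over $j$ gives at least $c_dL^{(d+1)/2}/\alpha$ pieces. Since $L\ge4\log(1/\varepsilon)$ is large, Theorem 2(c) gives the claim.

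**Two estimates for (b).** From now on, constants may depend on $\varepsilon$. Put

$$\Lambda(y)=\frac d2\log\Big(1+\frac yd\Big),\qquad\Delta=\sqrt{\min(d,L)}+\log(dL).$$

The function $\Lambda$ is increasing and $\frac12$-Lipschitz on $[0,\infty)$.

First, condition on $X\in S=\{\langle v,x\rangle\ge z\}$. Then $\|X\|^2-z^2$ is the sum of a $\chi^2_{d-1}$ variable and the non-negative variable $\langle v,X\rangle^2-z^2$. With $\phi$ the standard normal density, the latter has mean

$$1+\frac{z\phi(z)}{\bar\Phi(z)}-z^2\le2,$$

because $\bar\Phi(z)\ge z\phi(z)/(1+z^2)$. By the Markov and Chebyshev inequalities, for every $\xi>0$ there is $K=K(\xi)$ such that

$$\mu\Big(\big|\|x\|^2-d-z^2\big|>K\sqrt d\ \Big|\ S\Big)\le\xi.\tag{7}$$

Second, for fixed $K$, for $z^2\le2L+O(1)$ and for $|h|\le K\sqrt d$, we claim that

$$\log\frac{\mathbb P(\chi_d^2\ge d+z^2+h)}{\bar\Phi(z)}=\Lambda(z^2)+O(\Delta).\tag{8}$$

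To prove this, put $R(y)=y/2-\Lambda(y)$ for $y\ge0$, and $R(y)=0$ for $y<0$. Then

$$\frac{c\,e^{-R(y)}}{d+\max(y,0)+1}\le\mathbb P(\chi_d^2\ge d+y)\le e^{-R(y)}.$$

The upper bound is Chernoff's. For $y\ge0$, the lower bound follows by integrating the $\chi^2_d$ density over $[d+y,d+y+1]$ and using Stirling's formula. For $y<0$, it follows from the case $y=0$.

For $y\ge0$ we have $R'(y)=y/(2(d+y))$. Hence

$$|R(z^2+h)-R(z^2)|=O\big(1+\min(\sqrt d,L/\sqrt d)\big)=O(\Delta).$$

Combining these estimates with (6) proves (8).

**Upper bound in (b).** Put $\alpha=\varepsilon^2/225$, and take $K$ from (7) with $\xi=\alpha$. For each of the $O(L)$ integers $k\ge1$ with $2^{-k}\ge\alpha a$, define $z_k$ by $\bar\Phi(z_k)=2^{-k}$. Then $z_k^2\le2L+O(1)$. Take

$$w(x)=\sum_k2^{k+1}\,\mathbf 1\{\|x\|^2\ge d+z_k^2-K\sqrt d\}.$$

A halfspace with mass in $(2^{-k-1},2^{-k}]$ has offset at least $z_k$. By (7), the $k$-th term $\alpha$-covers it. By (8), $\log W\le\Lambda(2L)+O(\Delta)$. Apply Lemma 4.

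**Lower bound in (b).** Put $\alpha=8\varepsilon^2\le1/2$ and $\gamma=a/\alpha$. If $\gamma>1/2$, then $\Lambda(2L)\le L=O(1)$ and there is nothing to prove. Otherwise define $z$ by $\bar\Phi(z)=\gamma$. By (6), $z^2\le2L$ and $z^2=2L+O(\Delta)$.

Take a maximal family of disjoint sets of mass $\alpha\gamma$, each contained in a halfspace of mass $\gamma$. Let $n$ be its size and $U$ its union. By maximality, $\mu(U\mid S)\ge1-\alpha\ge1/2$ for every halfspace $S$ of mass $\gamma$.

Take $K$ from (7) with $\xi=1/4$, and let $E=\{\|x\|^2\le d+z^2+K\sqrt d\}$. Then $\mu(U\cap E\mid S)\ge1/4$ for every such $S$. Averaging over a uniformly random direction $v$ gives

$$\int_{U\cap E}k\,d\mu\ge\frac14,\qquad\text{where } k(x)=\frac{\mathbb P_v(\langle v,x\rangle\ge z)}{\gamma}.$$

For $x\ne0$, the value $k(x)$ is a non-decreasing function of $\|x\|$, and $\int k\,d\mu=1$. Hence $k\le1/\mu(E^c)$ almost everywhere on $E$. It follows that

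$$n\alpha\gamma=\mu(U)\ge\frac{\mu(E^c)}4.$$

By (8), $\log n\ge\Lambda(2L)-O(\Delta)$. Theorem 2(c) gives $Q+8/\alpha\ge2n/3$, which completes the proof. ∎
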